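\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{What Should We Check Next?\\Online Reviewer Selection\\within an Optimal Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
An auditor must choose one of $K$ review procedures for a batch of $N$ items. It buys reviews and answer keys one at a time and may stop only when no value of the missing evidence could overturn its choice. Bui and Mai approximated the cheapest such certificate within $O(\log K)$ given hindsight, and asked for an online policy with a comparable guarantee under a population model. We give one. For independent items with arbitrary known laws, arbitrary dependence among the fields of an item, and arbitrary prices, our policy certifies the best procedure, with ties broken by menu order, at $O(\log K)$ times the expected price of the optimal adaptive policy. It runs in time polynomial in the size of the items' probability tables, and the order of the factor is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When only keys are bought, the same factor holds for arbitrary scores, and hence for evaluating any $K$-class linear classifier. For a tolerance of $h$ answers, a second policy certifies tolerance $h+O(\sqrt{h\log K}+\log K)$ at $O(\log\log(16+N/(h+1)))$ times the optimal price for tolerance $h$. This factor is constant when $h$ is a fixed fraction of the batch. Some concession on ties or tolerance is needed: without either, no polylogarithmic factor is achievable, assuming that 3SAT needs almost exponential time.
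\end{abstract}

\section{Introduction}
A group holds the answer keys for a large batch of reports and needs to expose one more mistake by an expensive reviewer in order to rule it out. Each review costs 100 units and is wrong one time in a hundred, so a direct search costs 10,000 units per mistake found. A second reviewer is already out of contention. It costs one unit and errs on one report in ten, including every report on which the first reviewer errs. Using it as a screen lowers the cost per mistake to $(1+0.1\times100)/0.01=1{,}100$ units. The useful purchase is a review that plays no part in the comparison being settled. With many reviewers the group has a further problem: it cannot tell which comparisons need settling until it knows who is likely to win.

Bui and Mai \cite{bm} formalize this decision. There are $K$ procedures, every review and every key has a price, and the audit ends with a \emph{certificate}, a body of evidence that justifies the choice whatever the unbought fields contain. Given the completed record, they construct a certificate within $O(\log K)$ of the cheapest. They also show that a search can cost linearly more than the certificate it finds, so the appropriate benchmark for an auditor is the best adaptive policy. They compute that policy for two binary procedures and identically distributed items. They leave open a guarantee for categorical answers and several reviewers \cite[Section~8]{bm}.

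Our main result is that the hindsight factor can be achieved online against this benchmark (Theorem~\ref{th:main}). The policy certifies the winner, with ties broken by menu order, at $O(\log K)$ times the optimal expected price for that goal. The factor does not depend on the batch size, the prices or the probabilities. Fields of the same item may be dependent in any way, so the benchmark includes screening strategies like the one above, as well as policies that leave an item and return to it later. When only keys are bought, a different policy attains the same factor for arbitrary scores (Theorem~\ref{th:keys}). Even in that special case, the earlier general methods give factors at least linear in $K$ \cite{dhk,ggn}.

A group that accepts a shortfall of $h$ answers can obtain a factor that does not depend on $K$ at all, if it enlarges the tolerance by $O(\sqrt{h\log K}+\log K)$ (Theorem~\ref{th:tol}). If it neither fixes a rule for ties nor enlarges the tolerance, the problem is hard to approximate within any polylogarithmic factor (Proposition~\ref{prop:hard}). The open question therefore has a negative answer in its strictest reading and a positive answer after either change.

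\section{Setting and terminology}\label{sec:setting}
Items are indexed by $t=1,\ldots,N$ and procedures by $i=0,\ldots,K-1$, with $K\ge2$. The \emph{fields} of an item are its key and the answers of the procedures. Each takes values in a finite set, and each field not known at the start has a positive price. Procedure $i$ scores $g_{ti}$ on item $t$, a function of its answer and the key, and its total is $G_i=\sum_tg_{ti}$. Under \emph{exact match} the score is one for a correct answer and zero otherwise. As in \cite{bm}, a malformed answer scores zero under every key.

The items are independent, and each has its own known joint law on its hidden fields. After any history of purchases the items are still independent, each with its law conditioned on what has been seen. We call this the \emph{posterior}. Table~\ref{tab:terms} lists the other terms.

\begin{table}[htbp]
\centering\small
\caption{Terminology.}\label{tab:terms}
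\begin{tabular}{p{27mm}p{115mm}}\toprule
Term & Meaning\\ \midrule
Record & The values of all fields of one item.\\
View, state & The revealed fields of one item with their values, and the views of all items.\\
Completion & Any assignment to the unrevealed fields, including those of probability zero.\\
Winner $W$ & The first procedure in menu order with the largest total. Its posterior law is $\mu$.\\
$B$-policy & A deterministic adaptive policy that never spends more than $B$. It may end without a certificate.\\
Product policy & One randomized buying rule per item. Each rule sees only its own item, and the rules run independently.\\
Efficient & Running in time polynomial in the input length and in $M$, the largest number of views of one item that have positive probability.\\ \bottomrule
\end{tabular}
\end{table}

If only keys are hidden, $M$ is at most the number of possible keys plus one. If a law is given as a full table with $T$ entries, the item has at most $T^2$ views. In both cases efficient means polynomial time. All input data are rational. Our constants leave room to round the logarithms and square roots that occur in linear programs.

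\paragraph{Certificates and benchmarks.}
Let $u_{tij}$ be the maximum of $g_{tj}-g_{ti}$ over the completions of the current view of item $t$. Then $U_{ij}=\sum_tu_{tij}$ is the largest lead that $j$ can still have over $i$ \cite{bm}. These quantities never increase, $U_{ii}=0$, and
\begin{equation}
 G_j-G_i\le U_{ij}\le U_{ik}+U_{kj}.\label{eq:tri}
\end{equation}
The same relations hold item by item. The \emph{shortfall} of a state is $\min_i\max_jU_{ij}$, and the state \emph{certifies tolerance $h$} if its shortfall is at most $h$. It \emph{certifies the winner} if some $i$ has $U_{ij}<0$ for $j<i$ and $U_{ij}\le0$ for $j>i$, so that $W=i$ on every completion. We write $\OPT_h$ and $\OPT$ for the least expected prices of adaptive policies that always reach these two goals. Thus $\OPT_0\le\OPT$, with equality when no completion has a tie for first place.

\paragraph{Reference policies.}
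We analyse each routine against a $B$-policy unknown to the auditor, called the \emph{reference}. Let $\cE$ be the event that the reference reaches its goal on the true records. From any later state the reference can be replayed, skipping fields already known. The replay is again a $B$-policy and reaches the goal on $\cE$. Doob's maximal inequality gives
\begin{equation}
 \Pr\big[\Pr(\cE^c\mid\text{history})\text{ ever exceeds }x\big]\le\Pr(\cE^c)/x.\label{eq:doob}
\end{equation}

\paragraph{Two standard tools.}
The first tool is the usual relaxation of weakly coupled decision problems \cite{whittle,gm}. The second is a restart argument with growing budgets, as in \cite{inz,jlls}. A \emph{goal} is an efficiently testable property of states that survives further purchases and holds once everything is revealed.

\begin{lemma}[Product policies]\label{lem:product}
For every policy there is a product policy that gives each item's final view the same law. Expectations of sums of item functions of view and record, including the price, can be constrained and optimized over product policies by a linear program of size polynomial in $N$, $K$, $M$ and the number of constraints.
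\end{lemma}
\begin{proof}
The rule for item $t$ simulates the policy on the true record of $t$ and fresh draws of the other records. A rule is described by the probabilities of reaching each view and then stopping or buying a given field, subject to flow conservation. The expectations are linear in these variables.
\end{proof}

\begin{lemma}[Restarts]\label{lem:restart}
Let goal $\mathcal B$ imply goal $\mathcal A$, let $\delta,p>0$ be constants and let $\alpha\ge1$. Suppose an efficient routine, given a state and a budget $B$, spends at most $\alpha B$ in expectation. Suppose it reaches $\mathcal A$ with probability at least $p$ whenever some $B$-policy reaches $\mathcal B$ from that state with probability at least $1-\delta$. Then an efficient policy always reaches $\mathcal A$, at $O(\alpha)$ times the optimal expected price of reaching $\mathcal B$.
\end{lemma}
\begin{proof}
Let $B_0$ be the smallest price and $\beta=1+p/2$. Call the routine with $B_r=B_0\beta^r$ for $r=0,1,\ldots$ until $\mathcal A$ holds, and buy everything once $B_r$ covers the total price. Let $C$ be the price paid by an optimal policy for $\mathcal B$, and let $a_r$ be the probability that call $r$ is made. By Markov's inequality, the conditional probability of $C>B_r$ before call $r$ exceeds $\delta$ with probability at most $\Pr(C>B_r)/\delta$. Otherwise the truncated optimal policy is a suitable reference. Hence $a_{r+1}\le(1-p)a_r+\Pr(C>B_r)/\delta$. Multiply by $B_{r+1}$ and sum. Since $\beta(1-p)\le1-p/2$ and $\sum_rB_r\Pr(C>B_r)\le\beta\,\E C/(\beta-1)$, we obtain $\sum_ra_rB_r=O(B_0+\E C)$. If any call is needed, then $B_0\le\E C$.
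\end{proof}

\section{Policies when only keys are bought}\label{sec:keys}
Suppose all answers are on file, so that one purchase reveals a whole item. We allow arbitrary rational scores $g_{ti}(y)$, where $y$ is the key. The problem is then to evaluate the argmax of $K$ additive functions of independent priced variables.

\begin{theorem}[Keys only, arbitrary scores]\label{th:keys}
An efficient randomized policy certifies the winner at expected price $O(\log K)\,\OPT$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has factor $o(\log K)$, even with binary answers and exact match.
\end{theorem}

The auditor first needs a likely winner. We find weights on the items, of total $O(\log K)$, such that every successful policy opens a constant amount of weight while the winner is uncertain.

In this section we subtract a sufficiently small multiple of $i$ from $G_i$. This preserves the winner and removes ties, so $U_{ij}\ne0$ for $i\ne j$. Let $X,Y,Z$ be independent draws of the keys from the posterior. For procedures $a,b$ put
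\[
 D_t^{ab}=(g_{tb}-g_{ta})(Y_t)-(g_{tb}-g_{ta})(X_t).
\]
For a fixed pair these variables are independent and symmetric. Let $L=\lceil4\ln(48K^2)\rceil$. If $\sum_t\Pr(D_t^{ab}\ne0)\le L$, set $\sigma_{ab}=0$ and $\phi_t^{ab}=\one\{D_t^{ab}\ne0\}$. Otherwise set $\phi_t^{ab}=\min\{1,|D_t^{ab}|/\sigma_{ab}\}$, with $\sigma_{ab}>0$ chosen so that $\sum_t\E\phi_t^{ab}=L$. The weight of item $t$ is
\[
 w_t=\E\,\phi_t^{W(Y),W(Z)}.
\]

\begin{lemma}[Every search meets the weights]\label{lem:weights}
We have $\sum_tw_t\le2L+2\ln K$. Suppose $\max_i\mu_i\le1/2$ and a deterministic policy certifies the winner with probability at least $31/32$, opening key $t$ with probability $o_t$. Then $\sum_to_tw_t\ge1/16$.
\end{lemma}
\begin{proof}
Each pair has $\E\exp(\sum_t\phi_t^{ab})\le e^{2L}$. Summing over pairs and using Jensen's inequality gives $\E\max_{a,b}\sum_t\phi_t^{ab}\le2L+2\ln K$, which proves the first claim.

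For a pair with $\sigma_{ab}>0$, symmetry shows that the variables $\min\{1,(D_t^{ab})^-/\sigma_{ab}\}$ have total mean $L/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, their sum is below one with probability at most $e^{1-L/4}\le1/(16K^2)$. So with probability at least $15/16$,
\begin{equation}
 \textstyle\sum_t(D_t^{ab})^-\ge\sigma_{ab}\quad\text{for every pair }a,b.\label{eq:typical}
\end{equation}

Let $i,j,k$ be the winners on $X,Y,Z$, and let $S(X)$ and $S(Y)$ be the sets opened by the policy on $X$ and $Y$. Suppose both runs end with certificates and $i\ne j$. On item $t$, the run on $X$ ends with an upper bound on $g_{tj}-g_{ti}$ and the run on $Y$ with a lower bound. The two certificates imply that the lower bounds have a larger sum than the upper bounds. On each item the lower bound exceeds the upper bound by at most $D_t^{ij}$. If either run left the item unopened, the excess is also at most zero. Therefore
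\[
 \sum_{t\in S(X)\cap S(Y)}(D_t^{ij})^+>\sum_t(D_t^{ij})^-.
\]
Together with \eqref{eq:typical}, this gives $\sum_{t\in S(X)\cap S(Y)}\phi_t^{ij}\ge1$.

The three winners are all equal with probability at most $1/4$. Otherwise the largest of $\sigma_{ij},\sigma_{ik},\sigma_{jk}$ is attained by a pair of distinct procedures. By exchangeability, with probability at least $1/4$ we have $i\ne j$ and $\sigma_{ij}\ge\sigma_{ik},\sigma_{jk}$. In that case $D_t^{ij}=D_t^{ik}+D_t^{kj}$ gives $\phi_t^{ij}\le\phi_t^{ik}+\phi_t^{jk}$. Subtracting the failure probabilities of the two runs and of \eqref{eq:typical},
\[
 \frac18\le\E\sum_{t\in S(X)}\phi_t^{jk}+\E\sum_{t\in S(Y)}\phi_t^{ik}.
\]
Exchanging $X$ and $Y$ shows that the two terms are equal. Whether $t\in S(X)$ depends only on the other coordinates of $X$, while $\phi_t^{jk}$ depends only on $(X_t,Y,Z)$. Each term therefore equals $\sum_to_tw_t$.
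\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:keys}]
We give a routine for Lemma~\ref{lem:restart} with $\delta=1/256$. Let $c_t$ be the price of key $t$ and $S$ the set that the reference opens on the true keys.

\emph{Finding a candidate.} At the start and after each purchase, use sampling to estimate every $\mu_i$ within $1/20$ and to obtain $\hat w_t\in[w_t,w_t+2/N]$. Polynomially many samples make all estimates correct with probability $7/8$. If some estimate of $\mu_i$ is at least $9/20$, take $i$ as the candidate. Give up if $\sum_t\hat w_t>3L$, which cannot happen with correct estimates. Otherwise let an account for each unopened item grow at rate $\hat w_t$, and buy the key when its account reaches $c_t$. Give up at time $128B$. This stage spends at most $384LB$.

Call a time \emph{regular} if the stage is still running, all estimates so far are correct and $\Pr(\cE^c\mid\text{history})\le1/32$. The accounts of the items in $S$ never total more than $B$. By Lemma~\ref{lem:weights}, their total has conditional expected growth rate at least $1/16$ at regular times. The expected amount of regular time is thus at most $16B$, and it reaches $128B$ with probability at most $1/8$. By \eqref{eq:doob}, with probability at least $5/8$ we obtain a candidate $i$ for which $\cE_i=\cE\cap\{W=i\}$ has posterior probability at least $2/5-1/32>1/4$. Condition on such a history.

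\emph{Certifying the candidate.} Restart the clock. Call rival $j$ \emph{active} while $U_{ij}>0$, and let $n(\tau)$ count the active rivals at time $\tau$. Let $r_{tj}(y)\ge0$ be the decrease in $U_{ij}$ if key $t$ is opened and equals $y$. For every unopened $t$ and every $y$, each active rival raises a pledge $P_{tj}(y)$ from zero at rate $\min\{1,r_{tj}(y)/U_{ij}\}$. Buy key $t$ when the mean over $y$ of $\sum_{j\text{ active}}P_{tj}(y)$ reaches $c_t$, updating the active set after each single purchase. Stop at time $16B$, or when $\int n$ reaches $A=16B(1+\ln16K)$.

The expected price equals the expected total of the pledges, for the true keys, that are attached to purchases while their rivals are active. Fix a time and an active rival $j$. Among the later purchases made while $j$ is active, all but the last decrease $U_{ij}$ by less than its current value in total. The part of $j$'s pledges that will be counted therefore grows at rate at most two. So the expected price is at most $2A$.

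To bound the failure probability, consider the process without its stopping rules and fix $\tau$. Let $\Pi_t$ be the sum of the active rivals' pledges for the true key of $t$, taken at time $\tau$ or just before $t$ is bought, whichever is earlier. Both the process up to that moment and the event $t\in S$ depend only on the other keys. Given those keys, $\Pi_t$ has mean at most $c_t$. Hence $\E\sum_{t\in S}\Pi_t\le B$. On $\cE_i$, opening the rest of $S$ would at any time bring every $U_{ij}$ to zero or below. Each active rival therefore raises its pledges for the true keys of $S$ at total rate at least one, and $\sum_{t\in S}\Pi_t\ge\tau n(\tau)$. Thus
\[
 \E[\one_{\cE_i}n(\tau)]\le\min\{K,B/\tau\},\qquad \E\Big[\one_{\cE_i}\int_0^{16B}n(\tau)\,d\tau\Big]\le A/16.
\]
For each stopping rule, the probability that $\cE_i$ holds and that rule ends the stage with an active rival is at most $1/16$. The stage succeeds with probability at least $1/8$, and Lemma~\ref{lem:restart} applies with $\alpha=O(\log K)$.

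\emph{Lower bound.} In the instances of \cite[Appendix~A]{bm}, answers are binary, only keys are hidden and procedure~0 is the unique best. Certificates correspond, at equal cost, to set covers of $K-1$ elements. Concentrate the law on the completed record. A policy then produces a cover, and approximating set cover within $(1-\varepsilon)\ln(K-1)$ is NP-hard for every fixed $\varepsilon>0$ \cite{ds}.
\end{proof}

\section{Policies when reviews and keys are both priced}\label{sec:paid}
The last section used repeatedly that the decision to buy a field is independent of its value. This fails when an item has several dependent fields, as the screening example shows. The guarantee nevertheless survives.

\begin{theorem}[Certifying the winner]\label{th:main}
Let scores be exact match, let any set of fields be hidden, and let the independent items have arbitrary laws and prices. An efficient randomized policy certifies the winner at expected price $O(\log K)\,\OPT$.
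\end{theorem}

The lower bound of Theorem~\ref{th:keys} applies, so the order of the factor is optimal. The policy works in \emph{rounds}. Each round solves a linear program and runs the resulting product policy at expected price $O(B)$. The task is to show that $O(\log K)$ rounds suffice however large $N$ is.

The proof in Appendix~\ref{app:main} has three phases. In the first, as long as the score differences between likely winners have large variance, each round removes a constant amount of the entropy of $W$. This leads to a shortfall polynomial in $K$. The second phase reduces the shortfall to $O(\log K)$ by the method of the next subsection. In the third, some procedure $k$ has $U_{kj}=O(\log K)$ for all $j$. Each round lowers $U_{kj}$ for a constant fraction of the likely winners, and the true winner's bound cannot fall below zero. This identifies a candidate, which is then certified.

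\subsection{A policy for a stated tolerance}\label{sec:tol}
A reference that usually succeeds may certify each particular procedure with probability only about $1/K$, and those may be its luckiest runs. The next lemma shows that a product policy can reproduce such luck on average, at a loss logarithmic in its probability.

Let $a_{tj},b_{tj}\in[0,1]$ be functions of the final view of item $t$ and of its hidden data. The hidden data consist of the record and, if needed, an independent random seed that cannot be bought. Write $a_j=\sum_ta_{tj}$ and $b_j=\sum_tb_{tj}$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $0<\eta\le1/8$.
\begin{enumerate}
\item[(i)] Suppose that with probability at least $p$ a $B$-policy attains $(1+\eta)a_j-(1-\eta)b_j\le z_j$ for all $j$. Then some product policy of expected price at most $3B$ has $\E(a_j-b_j)\le z_j+\ln(1/p)/\eta$ for all $j$.
\item[(ii)] Under any product policy and for each $j$, with probability at least $1-q$,
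\[(1-\eta)a_j-(1+\eta)b_j\le\E(a_j-b_j)+\ln(1/q)/\eta.\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), fix a probability vector $\lambda$ and $\kappa\ge0$. On item $t$ write $a=\sum_j\lambda_ja_{tj}$ and $b=\sum_j\lambda_jb_{tj}$, and let $y$ be $\kappa$ times the price spent there. Let $v_t$ be the minimum of $\E(a-b+y)$ over rules for that item. By linear programming duality it suffices to prove
\begin{equation}
 \textstyle\sum_tv_t\le\lambda\cdot z+3\kappa B+\ln(1/p)/\eta.\label{eq:dual}
\end{equation}

Put $x_t=\eta[(1+\eta)a-(1-\eta)b+3y]$. Take any rule for the item and truncate it just before a purchase that would make $y>2$. Mark the truncated rule's values with primes. We claim that on every path
\[
 e^{-x_t}\le1-\eta(a'-b'+y').
\]
If truncation occurs, then $x_t\ge5\eta$, while $a'-b'+y'\le3$ and $e^{-5\eta}\le1-3\eta$. Otherwise let $w=\eta(a-b+y)$. Then $|w|\le3/8$ and $w^2\le\eta^2((a+y)^2+b^2)\le\eta^2(a+b+4y)$. Hence $\ln(1-w)\ge-w-w^2\ge-x_t$, which proves the claim. It follows that every rule has $\E e^{-x_t}\le1-\eta v_t\le e^{-\eta v_t}$.

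Let $F_t(V)$ be the largest conditional mean of $e^{-x_t}$ over rules that continue from view $V$. A purchase changes one factor of $\prod_tF_t$ and does not increase its conditional mean, so the product is a supermartingale under any policy. When the policy stops, independence of the items given the history shows that the product is at least the conditional mean of $\exp(-\sum_tx_t)$. Therefore
\[
 p\,e^{-\eta(\lambda\cdot z+3\kappa B)}\le\E e^{-\sum_tx_t}\le e^{-\eta\sum_tv_t},
\]
which is \eqref{eq:dual}.

For (ii), let $w=\eta(a_{tj}-b_{tj})$. Then $\exp(\eta[(1-\eta)a_{tj}-(1+\eta)b_{tj}])\le e^{w-w^2}\le1+w$. Multiply over the independent items and apply Markov's inequality.
\end{proof}

Applied directly to the reductions of $U_{ij}$, the lemma would lose an amount that grows with the distance of $i$ from being certified. That distance can be of order $N$ even when another procedure is almost certified. Comparing through that other procedure makes the loss depend only on the current shortfall. Let $\Lambda=\ln(16K^2)$.

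\begin{lemma}[Contracting the shortfall]\label{lem:contract}
Suppose the shortfall is at most $s$, where $s\ge\max\{h,16\Lambda\}$. For each $i$ there is an efficiently solvable linear program with two properties. It is feasible if some $B$-policy attains $\max_jU_{ij}\le h$ with probability at least $1/(2K)$. Any solution is a product policy of expected price at most $3B$ that attains $\max_jU_{ij}\le h+13\sqrt{s\Lambda}$ with probability at least $7/8$.
\end{lemma}
\begin{proof}
Mark current values with a superscript $0$, and choose $k$ with $\max_jU^0_{kj}\le s$. For a later view of item $t$ define
\[
 \rho_t=u_{tik}+u^0_{tki},\qquad \gamma_{tj}=u_{tik}+u^0_{tkj}-u_{tij}.
\]
By \eqref{eq:tri}, $\rho_t\in[0,2]$ and $\gamma_{tj}\in[0,3]$. Their sums over items satisfy $\rho-\gamma_j=U_{ij}-d_j$, where $d_j=U^0_{kj}-U^0_{ki}$. If $\max_jU_{ij}\le h$ is ever attained, then $0\le\rho\le h+U^0_{ki}\le2s$. We may therefore declare the program infeasible unless $U^0_{ki}\ge-h$, and assume $d_j\le2s$.

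Take $\eta=\frac12\sqrt{\Lambda/s}$, $a_{tj}=(1+\eta)\rho_t/3$ and $b_{tj}=(1-\eta)\gamma_{tj}/3$. When $\max_jU_{ij}\le h$,
\[
 3[(1+\eta)a_j-(1-\eta)b_j]=(1-\eta)^2(\rho-\gamma_j)+4\eta\rho\le(1-\eta)^2(h-d_j)+8\eta s=:3z_j.
\]
The program asks for the conclusion of Lemma~\ref{lem:dec}(i) with these $z_j$ and $p=1/(2K)$, so the first property holds. For any solution, Lemma~\ref{lem:dec}(ii) with $q=1/(8K)$ shows that with probability at least $7/8$, for all $j$,
\[
 (1-\eta^2)(U_{ij}-d_j)\le(1-\eta)^2(h-d_j)+8\eta s+3\Lambda/\eta.
\]
Using $d_j\le2s$ gives $(1-\eta^2)(U_{ij}-h)\le12\eta s+3\Lambda/\eta=12\sqrt{s\Lambda}$, and $\eta\le1/8$ completes the proof.
\end{proof}

\begin{theorem}[Certifying a tolerance]\label{th:tol}
Let scores lie in $[0,1]$, let $h\ge0$, and let $s\le N$ be the initial shortfall. Put $H=4h+676\Lambda$ and
\[
 h^+=h+13\sqrt{2H\Lambda}=h+O\big(\sqrt{h\log K}+\log K\big).
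\]
An efficient randomized policy certifies tolerance $h^+$ at expected price
\[
 O\Big(\log\log\Big(16+\frac{s}{h+1}\Big)\Big)\,\OPT_h.
\]
\end{theorem}
\begin{proof}
Let $R=1+\lceil\log_2\log_2(2+s/H)\rceil$. The routine performs at most $2R$ rounds, while the shortfall exceeds $h^+$. In each round it applies Lemma~\ref{lem:contract} with the current shortfall $s'$ and runs any feasible program, giving up if there is none. It spends at most $6RB$ in expectation.

If $s'\ge H$, a round that attains the bound of Lemma~\ref{lem:contract} leaves a shortfall of at most $\sqrt{s'H}$. So $R-1$ such rounds bring the shortfall to $2H$, and one more brings it to $h^+$. The expected number of rounds that miss their bound is at most $R/4$, so more than $R$ miss with probability at most $1/4$. Some program is feasible whenever $\Pr(\cE\mid\text{history})\ge1/2$. With $\delta=1/8$, inequality \eqref{eq:doob} shows that this holds throughout except with probability $1/4$. Apply Lemma~\ref{lem:restart} with $p=1/2$.
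\end{proof}

For a tolerance of one percentage point, as in the experiments of \cite{bm}, the factor is an absolute constant. The certified tolerance is then $(1+o(1))h$ as $N/\log K$ grows. One might hope to keep $h$ unchanged and pay a factor $O(\log K)$ instead. The next result excludes this.

\begin{proposition}[Free choice among ties is hard]\label{prop:hard}
Assume that for no $c>0$ can 3SAT on $n$ variables be solved in randomized time $O(2^{n^{1-c}})$. Then for every fixed $0<\varepsilon<1$, no efficient policy certifies tolerance zero at expected price $2^{(\log K)^{1-\varepsilon}}\OPT_0$ on all instances. This holds with exact match and with only keys hidden.
\end{proposition}
The proof is in Appendix~\ref{app:hard}. It uses a menu in which many procedures can tie for first place, and in which finding one of them cheaply requires finding a dense subgraph.

\section{Related work}
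The problem combines certification on a fixed batch with sequential testing under known probabilities. To our knowledge, neither literature has a logarithmic guarantee for selecting among $K$ general additive scores against the optimal policy.

\paragraph{Certificates on a fixed batch.}
The model, the bounds $U_{ij}$ and the set-cover reduction are due to Bui and Mai \cite{bm}. Kuboyama \cite{kub} studies label certificates for choosing among fixed predictors. Sui and Tang \cite{st} certify a top-$k$ set under a fixed rule for ties, when candidates share no queries. Each of these papers separates the cost of a certificate from the cost of finding it.

\paragraph{Stochastic function evaluation.}
Deshpande, Hellerstein and Kletenik \cite{dhk} give a factor of three for one linear threshold function. Their reduction to submodular cover also handles a full ranking of linear functions, which can cost far more than finding the winner. For the winner alone, their construction for disjunctions gives a factor at least linear in $K$. Ghuge, Gupta and Nagarajan \cite{ggn} obtain $O(d^2\log d)$ for explainable evaluation of a function of $d$ halfspaces, which covers the winner through its pairwise comparisons. Hellerstein, Liu and Schewior \cite{hls} obtain constant factors when each item gives one point to a single candidate. Megow and Schl\"oter \cite{ms} find the cheapest of $m$ sets of uncertain values within $O(\tau^{-1}\log^2m)$ of the hindsight optimum, for unit prices and a balance parameter $\tau$ of the laws. In all of these models one test reveals a whole independent variable. Proposition~\ref{prop:hard} encodes the search for a satisfied term of a monotone DNF formula; Allen et al.\ \cite{ahku} study the evaluation of such formulas.

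\paragraph{Sources of the techniques.}
Lemma~\ref{lem:weights} plays the role that the inequality of O'Donnell, Saks, Schramm and Servedio \cite{osss} plays in the priced query algorithm of Blanc, Lange and Tan \cite{blt}. Their factor scales with total influence, which is of order $\sqrt N$ for a majority vote. Our weights total $O(\log K)$. The accounts and pledges of Section~\ref{sec:keys} adapt primal--dual covering methods \cite{cs,dhk}, with offers withdrawn as in \cite{jmmsv}. Lemma~\ref{lem:mean} compares a policy with the slope of a value function at an enlarged budget, an idea from stochastic knapsack cover \cite{jlls,ggn}. Drawing a procedure from the posterior and charging progress to entropy follows Russo and Van Roy \cite{rvr}.

\section{Scope and implications}
Every policy here stops by the completion bounds, so its certificate remains correct if the law is misspecified. If it sees a value of probability zero, it can buy all remaining fields. The price guarantees require the stated laws and independence between items.

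The running time is polynomial in the number of views of one item. This number can be exponential in $K$ when all reviews are hidden, as is the size of a general probability table. We do not give a polynomial-time policy for succinctly described laws with many hidden fields per item. The two hardness results use instances with one hidden field per item and do not restrict algorithms that take time exponential in $K$.

Theorem~\ref{th:main} uses bounded integer scores. We do not know whether it extends to arbitrary scores with dependent fields, or whether the added tolerance in Theorem~\ref{th:tol} has the smallest possible order. The constants are large and unoptimized, and we report no experiments.

\section{Conclusion}
An auditor who must discover the winner while paying for dependent reviews and keys can come within $O(\log K)$ of the best adaptive policy. This is the order already forced by set cover when the record is known in advance. A slightly enlarged tolerance removes the dependence on $K$ from the price, while free choice among ties at an unchanged tolerance makes the problem much harder.

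\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We run three policies in sequence. Each costs $O(\log K)$ times the optimal price of certifying the winner from its starting state. That price has expectation at most $\OPT$, because the original optimal policy can be replayed. The first phase needs two lemmas.

\begin{lemma}\label{lem:anti}
Let $Z$ be a sum of independent centred variables bounded by $2$ in absolute value, with variance $v$. If $v\ge4$, then $\Pr(Z\ge\sqrt v/8)\ge1/64$. In all cases $\Pr(Z\ge-4)\ge1/64$.
\end{lemma}
\begin{proof}
If $v\ge4$, then $\E Z^4\le3v^2+4v\le4v^2$. H\"older's inequality gives $v^3\le(\E|Z|)^2\E Z^4$, so $\E Z^+\ge\sqrt v/4$. By Cauchy--Schwarz, $\E Z^+\le\sqrt v/8+\sqrt{v\Pr(Z\ge\sqrt v/8)}$. If $v<4$, use Chebyshev's inequality.
\end{proof}

The second lemma improves on Lemma~\ref{lem:dec} when the reference almost always succeeds. Its loss is an absolute constant, however far the bounds have to fall.

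\begin{lemma}[From probability to expectation]\label{lem:mean}
Suppose a $B$-policy attains $\max_jU_{kj}\le z$ with probability at least $255/256$. Then some product policy of expected price at most $67B$ has $\E U_{kj}\le z+82$ for all $j$.
\end{lemma}
\begin{proof}
By the minimax theorem it suffices to treat $f=\sum_tf_t$, where $f_t=\sum_j\lambda_ju_{tkj}\in[-1,1]$ for a probability vector $\lambda$. Let $\psi(x)$ be the minimum of $\E f$ over policies of expected price at most $x$. It is convex and nonincreasing, and by Lemma~\ref{lem:product} it is attained by a product policy. Let $\pi$ attain $\psi(67B)$ and put
\[
 m=\psi(67B)-\psi(68B),\qquad \zeta=\psi(67B)-z-4.
\]
We may assume $\zeta\ge0$, and must show $\zeta\le78$.

Treat the seeds of $\pi$ as hidden data, and let $f_t^\pi$ be the value that $\pi$ reaches on item $t$. For the final view of any other policy on the same records, put $a_t=(f_t-f_t^\pi)^+/2$ and $b_t=(f_t^\pi-f_t)^+/2$, with sums $a$ and $b$. Running both $\pi$ and the given $B$-policy has expected price at most $68B$ and reaches at most $f_t^\pi-2b_t$ on item $t$. Hence $2\E b\le m$ for the $B$-policy.

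By Lemma~\ref{lem:anti}, $f^\pi\ge\psi(67B)-4$ with probability at least $1/64$. Each of $2b\le256m$ and $f\le z$ fails with probability at most $1/256$. So with probability at least $1/128$,
\[
 2\big(\tfrac98a-\tfrac78b\big)=\tfrac98(f-f^\pi)+\tfrac12b\le-\zeta+64m.
\]
Lemma~\ref{lem:dec}(i) with $\eta=1/8$ now gives $\psi(3B)-\psi(67B)\le-\zeta+64m+16\ln128$. By convexity the left side is at least $64m$. Thus $\zeta\le16\ln128<78$.
\end{proof}

\subsection{Phase 1: a shortfall polynomial in $K$}
Let $\delta=2^{-17}$, $Q=K/\delta$ and $z=3Q^5$. We apply Lemma~\ref{lem:restart} with the goal of a shortfall at most $z+86$. The reference certifies the winner on an event $\cE$ of probability at least $1-\delta$.

At the start of a round, let $m_{jk}$ and $v_{jk}$ be the posterior mean and variance of $G_j-G_k$, and let $J(k)=\{j:m_{jk}^2\le Qv_{jk}\}$. Define the \emph{excess} $\xi_{kj}=U_{kj}-(G_j-G_k)$, a sum of item terms in $[0,2]$. A \emph{pivot round} draws $k$ from $\mu$ by sampling fresh records. It then runs a product policy of expected price at most $3B$ whose final views satisfy
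\begin{equation}
 \E\xi_{kj}\le2Q(\sqrt{v_{jk}}+1)\quad\text{for all }j\in J(k),\label{eq:pivot}
\end{equation}
if one exists. A \emph{covering round} for $k$ runs a product policy of expected price at most $67B$ with $\E U_{kj}\le z+82$ for all $j$, if one exists.

The routine draws $r$ uniformly from $1,\ldots,\lceil2^{28}\ln K\rceil$ and performs $r$ pivot rounds. It then performs $\lceil64\ln4K\rceil$ covering rounds for the last pivot. Its expected price is $O(B\log K)$.

\paragraph{Feasibility.}
At the start of a round, call $k$ \emph{good} if $\cE\cap\{W=k\}$ has posterior probability at least $1/Q$. If $j$ and $k$ are good, each of $G_j\ge G_k$ and $G_j\le G_k$ has probability at least $1/Q$. Chebyshev's inequality then gives $j\in J(k)$.

Let $k$ be good. Except with probability $1/(2Q)$, every $j$ has $|G_j-G_k-m_{jk}|\le\sqrt{2KQv_{jk}}$. So with probability at least $1/(2Q)$ the reference certifies $k$ and ends with
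\[
 \xi_{kj}\le G_k-G_j\le\sqrt{Qv_{jk}}+\sqrt{2KQv_{jk}}\le Q\sqrt{v_{jk}}\quad\text{for all }j\in J(k).
\]
Apply Lemma~\ref{lem:dec}(i) with $a_j=\xi_{kj}/2$, $b_j=0$ and $\eta=1/8$. It gives $\E\xi_{kj}\le\frac98Q\sqrt{v_{jk}}+16\ln2Q$, so \eqref{eq:pivot} is feasible.

\paragraph{Distant pairs yield information.}
Call a pair \emph{distant} if both members are good and $v=v_{jk}\ge Q^6$. Order such a pair so that $m_{jk}\le0$, and suppose the pivot is $k$. Let $Z=G_j-G_k$, let $Z'$ be an independent copy of $Z$ given the state after the round, and let $\mu'$ be the new posterior of $W$.

On each item, the remaining variance of $g_{tj}-g_{tk}$ is at most twice the conditional mean of that item's excess. Hence $\E(Z-Z')^2\le4\E\xi_{kj}\le16Q\sqrt v$, and
\[
 \Pr(Z\le-\sqrt v/8,\ Z'\ge0)\le1024Q/\sqrt v.
\]
Given the new state, $Z'\ge0$ has probability at least $\mu'_j$. Therefore
\[
 \Pr\big(Z\le-\sqrt v/8,\ \mu'_j>1/(2Q)\big)\le2048Q^2/\sqrt v\le2048/Q\le1/128.
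\]
Lemma~\ref{lem:anti} gives $\Pr(Z\le-\sqrt v/8)\ge1/64$. Since $\mu_j\ge1/Q$, it follows that $\mu'_j\le\mu_j/2$ with probability at least $1/128$.

The expected decrease in the entropy of $W$ in one round is
\[
 \E\,\mathrm{KL}(\mu'\|\mu)=\E\sum_j\mu_j\chi(\mu'_j/\mu_j),\qquad \chi(x)=x\ln x-x+1.
\]
The function $\chi$ is nonnegative, and exceeds $1/8$ for $x\le1/2$. Let $\theta$ be the probability that two independent draws from $\mu$ form a distant pair. At least half of this mass is ordered as above, so the expected decrease is at least $\theta/2048$. The entropy starts at no more than $\ln K$. By the choice of $r$, the value of $\theta$ at the start of the last pivot round has mean at most $\delta$.

\paragraph{The last pivot is almost certified against the winner.}
At the start of that round, the pivot $k$ and the true winner $W$ are independent draws from $\mu$. Each fails to be good with probability at most $\Pr(\cE^c)+K/Q\le2\delta$, and they are distant with probability at most $\delta$. If $j$ and $k$ are good and not distant, then after the round
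\[
 \E U_{kj}^+\le\E|G_j-G_k|+\E\xi_{kj}\le(\sqrt Q+1)Q^3+2Q(Q^3+1)\le3Q^4.
\]
So all such $j$ have $U_{kj}\le z$, except with probability $K/Q=\delta$. Let $\cE'$ be the event that $\cE$ holds and $U_{kW}\le z$ after the pivot rounds. We have shown that $\Pr(\cE')\ge1-7\delta$.

\paragraph{Covering.}
On $\cE'$, replaying the reference gives $U_{kj}\le U_{kW}+U_{Wj}\le z$ for every $j$. By Lemma~\ref{lem:mean}, a covering round is feasible whenever $\cE'$ has posterior probability at least $255/256$. By \eqref{eq:doob} applied to $\cE'$, all covering rounds are feasible except with probability $256\cdot7\delta<1/4$. By Lemma~\ref{lem:anti}, a feasible round ends with $U_{kj}\le z+86$ with probability at least $1/64$ for each $j$, and this inequality then persists. The probability that all rounds are feasible and some $j$ is never brought down is at most $K(63/64)^{64\ln4K}\le1/4$. The routine succeeds with probability at least $1/2$.

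\subsection{Phase 2: a logarithmic shortfall}
Apply Theorem~\ref{th:tol} with $h=0$ and $s\le z+86$. Its factor is $O(\log\log(16+K))$, and $\OPT_0\le\OPT$ from every state. We obtain a procedure $k$, fixed from now on, with $U_{kj}\le s_0:=500\Lambda$ for all $j$.

\subsection{Phase 3: the exact winner}
We give a routine for Lemma~\ref{lem:restart} with $\delta=1/64$, in which both goals are to certify the winner.

\paragraph{What the reference must do.}
Rank the procedures by decreasing $U_{kj}$, breaking ties by menu order. Suppose a later state, marked with primes, certifies $i$ as the winner, and $j$ is ranked ahead of $i$. Then
\[
 U'_{kj}\le U'_{ki}+U'_{ij}\le U_{ki}+U'_{ij}<U_{kj},
\]
because either $U_{ki}<U_{kj}$, or these are equal and $U'_{ij}<0$. So on $\cE$ the reference lowers $U_{kj}$ for every $j$ ranked ahead of $W$. An independent draw from $\mu$ is ranked ahead of $W$ with probability $(1-\sum_j\mu_j^2)/2$. If $\max_j\mu_j\le1/2$ and $\cE^c$ has posterior probability at most $1/8$, the procedures lowered by the reference have expected $\mu$-mass at least $1/8$.

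\paragraph{Finding a candidate.}
Perform at most $T=\lceil320(s_0+\ln K)\rceil$ rounds. In each, estimate $\mu$ by $\hat\mu$ with $\|\hat\mu-\mu\|_1\le1/100$, using enough samples that all estimates are correct with probability $7/8$. If some $\hat\mu_i\ge9/20$, take $i$ as the candidate. Otherwise run a product policy of expected price at most $B$ that maximizes
\[
 \sum_j\hat\mu_j\min\{1,x_j\},\qquad x_j=\sum_t\Pr(u_{tkj}\text{ decreases}).
\]
Let $p_{jr}$ be the conditional probability that round $r$ lowers $U_{kj}$, taken as zero if the round is not run. Independence gives $p_{jr}\ge1-e^{-x_j}\ge\frac12\min\{1,x_j\}$. Call a round \emph{regular} if it is run with a correct estimate and with $\Pr(\cE^c\mid\text{history})\le1/8$. By Lemma~\ref{lem:product} and the previous paragraph, a regular round has
\[
 \sum_j\mu_jp_{jr}\ge\tfrac12\big(\tfrac18-\tfrac2{100}\big)>\tfrac1{20}.
\]

Let $n_j$ count the rounds that lower $U_{kj}$. An indicator $I$ of mean $p$ has $\E e^{-I}\le e^{-p/2}$, so $\E\exp(\frac12\sum_rp_{jr}-n_j)\le1$ for each $j$. Sum over $j$, keep the term $j=W$ and use Jensen's inequality. This gives $\E(\frac12\sum_rp_{Wr}-n_W)\le\ln K$. The integer $U_{kW}$ starts at no more than $s_0$ and is never below $G_W-G_k\ge0$, so $n_W\le s_0$. Each $p_{jr}$ is fixed before the purchases of round $r$. Writing $\mu^{(r)}$ for the posterior at that moment,
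\[
 \E\sum_r\sum_j\mu_j^{(r)}p_{jr}=\E\sum_rp_{Wr}\le2(s_0+\ln K).
\]
The expected number of regular rounds is therefore at most $T/8$, and all $T$ rounds are regular with probability at most $1/8$. By \eqref{eq:doob}, with probability at least $5/8$ we obtain a candidate $i$ for which $\cE_i=\cE\cap\{W=i\}$ has posterior probability at least $0.44-1/8>1/4$. Condition on such a history.

\paragraph{Certifying the candidate.}
Run the program of Lemma~\ref{lem:contract} for $i$ with $h=0$ and $s=s_0$. It is feasible since $1/4\ge1/(2K)$, and except with probability $1/8$ it gives $\max_jU_{ij}\le s_0$. The integer deficits $\Delta_j=(U_{ij}+\one\{j<i\})^+$ then total at most $K(s_0+1)$. The winner is certified when they all vanish.

Now perform $\lceil64\ln(32K(s_0+1))\rceil$ rounds. Each runs a product policy of expected price at most $B$ that decreases every $U_{ij}$ by at least $\Delta_j/32$ in expectation, and gives up if there is none. By Lemma~\ref{lem:product}, such a policy exists while $\cE_i$ has posterior probability at least $1/32$. The probability that $\cE_i$ holds although its posterior probability at some time falls below $1/32$ is at most $1/32$.

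Fix a rival with $\Delta_j\ge1$, and let $y_t\in[0,2]$ be the independent decreases on the items in one round. The new deficit $\Delta'_j$ satisfies
\[
 \E\frac{\Delta'_j}{\Delta_j}=\E\Big(1-\sum_t\frac{y_t}{\Delta_j}\Big)^+\le\E\prod_t\Big(1-\frac{y_t}{2\Delta_j}\Big)\le e^{-1/64}.
\]
So the probability that the contraction succeeds, all rounds are run and a deficit remains is at most $1/32$. The candidate is certified with probability at least $\frac14-\frac18-\frac1{32}-\frac1{32}=\frac1{16}$. The routine spends $O(B\log K)$ in expectation and succeeds with constant probability. Lemma~\ref{lem:restart} completes the proof.\qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
Let $\gamma=2^{-(\log n)^{1-\varepsilon/2}}$. Consider the problem of distinguishing $n$-vertex graphs with an $\ell$-clique from graphs in which every $\ell$ vertices span at most $\gamma\binom\ell2$ edges. Manurangsi \cite[Theorem~1]{man} shows that a polynomial-time algorithm for it would solve 3SAT in time $O(2^{n^{1-c}})$ for some $c>0$. The reduction is deterministic, so it also applies to randomized algorithms. Delete isolated vertices. We may assume that $n$ is large, that at least $\ell$ vertices remain and that $\gamma\ell^2\ge1$, since otherwise the cases are easy to distinguish. Put $p=\gamma^{1/4}$ and $q=(\ln n/(p\ell))^2$. Then $p\ell\ge1/p\ge\ln^2n$.

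All keys are binary. Create an item for each vertex, with price $1$ and key $1$ with probability $p$. Create an item for each edge, with price $q\ell$ and key $1$ with probability $q$. Add three extra items with price $n^2$ and uniform keys. Each edge has a procedure that answers $1$ on that edge and its two endpoints. One extra procedure answers $1$ on the extra items. All other answers are malformed, so every total is at most three, and $K\le n^2$.

Suppose there is an $\ell$-clique, and open its vertices. Except with probability $e^{-p\ell/8}$, at least $p\ell/2$ have key $1$, and these span at least $(p\ell)^2/10$ edges. Open those edges until a $1$ appears, which certifies that edge's procedure. This costs at most $\ell$ in expectation and fails with probability at most $e^{-\ln^2n/10}$. On failure, open everything. Thus $\OPT_0\le3\ell$.

In the sparse case, consider any policy until its spending would exceed $\ell/\sqrt p<n^2$. It opens no extra item. It can certify the extra procedure only if every vertex key is $0$, which has probability at most $e^{-p\ell}$. To certify an edge it must see three $1$s. It sees more than $\ell$ vertices with key $1$ with probability at most $\sqrt p$. Until then it opens at most $\gamma\ell^2$ edges whose endpoints are both known to be $1$, and one of them has key $1$ with probability at most $q\gamma\ell^2=p^2\ln^2n$. It opens at most $1/(q\sqrt p)$ other edges. At the moment of opening, each has conditional probability at most $qp$ of carrying three $1$s, for a total of at most $\sqrt p$. So the policy obtains a certificate within this budget with probability $o(1)$.

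Since $1/\sqrt p=\gamma^{-1/8}$ grows faster than $2^{(2\log n)^{1-\varepsilon}}$, a policy with the stated factor would finish within the budget with probability $1-o(1)$ in the clique case. One simulation would distinguish the two cases.\qed

\end{document}
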